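# Data association in multiple target tracking: consistency without gating, and sharp limits under false alarms and missed detections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of the tracks of planar Brownian targets that are born, die, split and merge, when a fixed time window is scanned more and more often. Storlie, Hannig & Lee (2011) showed that, without false alarms or missed detections, a maximum likelihood estimate is eventually correct if the search is restricted by gating and by a bound on the number of targets. They conjectured that this remains true under Poisson false alarms and Bernoulli missed detections.

In their setting we remove both restrictions, and show that the total normalized likelihood of all wrong solutions is almost surely $O(k^{-1+\varepsilon})$ when scans are $O(1/k)$ apart. We then disprove the conjecture and determine what replaces it. Here we assume equally spaced scans, known diffusion and sensor parameters, and a regular false alarm intensity on a bounded region. The unrestricted estimate still recovers all births, deaths, splits and mergers with probability tending to one. The number of observations it misassigns is asymptotically twice a mixed Poisson variable if no detections are missed, and an explicit multiple of $\log k$ otherwise. No estimator has a smaller multiple. For driftless targets and perfect detection, none has a larger limiting probability of exact recovery.

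**AMS subject classifications:** Primary 60G35; secondary 60G17, 60G55, 62M20.

**Keywords and phrases:** Data association, false alarms, in-fill asymptotics, merging, missed detections, multiple target tracking, splitting.

**Contents.** 1 Introduction. 2 The tracking model. 3 Main results: Asymptotic properties. 4 A numerical illustration. 5 Conclusions & further work. A Model likelihood. B Technical Lemmas. C Propositions. D Proof of Theorem 1. E Proofs of Theorems 2 and 3. References.

## 1. Introduction

A radar or a camera reports an unlabeled set of locations at each scan. The *data association* problem is to decide which of these locations belong to the same moving target. For targets such as storms and vortices, one must also decide when they appear, vanish, split and merge. Storlie, Lee, Hannig & Nychka (2009) proposed a likelihood method for this task. This article asks how much of the truth can be recovered, by that method or any other, as the scans become dense in a fixed time window.

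### 1.1. A first description of the consistency problem

The closest earlier result is Theorem 1 of Storlie, Hannig & Lee (2011), a paper we refer to as SHL. It concerns a sensor that sees every target and nothing else, and states that the estimated solution is almost surely correct at all sufficiently high sampling rates.

Their Condition 8 restricts the maximization in two ways. The number of targets must be below a given bound that exceeds the true number, and consecutive points of a track must fall within a shrinking gate. SHL expected the gate to be unnecessary; see the discussion after their Proposition 4.

Our Theorem 1 removes both restrictions. It also bounds the sum of the likelihoods of all wrong solutions, of which there are exponentially many, where SHL bound the largest admissible one.

### 1.2. False alarms and missed detections

Real sensors miss targets and report spurious points. In their Remark 6, SHL conjecture that their theorem survives both. We show that it does not.

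The reason is particular to the plane. Neighboring detections confine a target to a region of area of order $1/k$. Over $k$ scans, the expected number of false alarms in such regions stays of order one. Theorem 2 shows that the resulting errors are local and counts them, and Theorem 3 shows that they are unavoidable. The main difficulty is to rule out all global rearrangements, including those in which several fictitious targets share the detections of one real target.

Related work treats other regimes. Mori, Chang, Chong & Spain (1988) develop analytic approximations for predicting association performance. Houssineau, Singh & Jasra (2019) prove consistency of parameter estimates, for a fixed number of targets, as the time horizon grows. Kunisky & Niles-Weed (2022) and Woo (2026) study the matching of two snapshots of many particles, and the former conjecture that dimension two is critical for tracking. McCulloch & Nahum (2026) use renormalization and simulation to study the localization of one diffusing target in noise. To our knowledge, neither the removal of Condition 8 nor the conjecture has been settled before.

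We borrow several ideas. From SHL come the Cameron–Martin reduction, the separation of planar paths, and the use of Lévy's modulus at arbitrary times together with the iterated logarithm at event times. Writing an association as a matching or a flow is standard; see Zhang, Li & Nevatia (2008). First moment bounds on alternating paths and cycles are a basic tool for planted matchings; see Moharrami, Moore & Xu (2021) and Kunisky & Niles-Weed (2022).

Section 2 describes the model, Section 3 states the results, and Section 4 evaluates them in an example. Section 5 lists what remains open. The proofs are in the appendices.

## 2. The tracking model

Sections 2.1 and 2.2 recall the model of SHL on a window $[0,T]$. Section 2.3 adds the sensor of their conjecture.

### 2.1. Event Model

The initial number of targets is Poisson with mean $\lambda_0$. When $N$ targets are alive, births, deaths, splits and mergers occur at rates $\lambda_b$, $N\lambda_d$, $N\lambda_s$ and $(N-1)^+\lambda_m$, with uniformly chosen participants. A split replaces one target by two new ones, and a merger replaces two by one.

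We call the outcome of this process the *history*. Almost surely it involves a finite number $m$ of targets and distinct event times. Target $i$ lives on $[\xi_i,\zeta_i]\subset[0,T]$.

### 2.2. Location Model

Target $i$ has position $Z_i(t)=(X_i(t),Y_i(t))$, where
$$X_i(t)=X_i(\xi_i)+H_i(t-\xi_i)+\sigma G_i(t-\xi_i)$$
and the $G_i$ are independent standard Brownian motions. The starting value is defined as follows.

- For an initial or newborn target it is $\mathcal N(\mu_{X_0},\sigma^2_{X_0})$.
- After a split it is the final position of the parent plus $\mathcal N(0,\sigma^2_{X_s})$ noise.
- After a merger it is the mean final position of the parents plus $\mathcal N(0,\sigma^2_{X_m})$ noise.

Each merger also has a variable $D$, the difference of the parents' final positions plus $\mathcal N(0,\sigma^2_{X_d})$ noise. All noises are independent. Given the history, the paths are conditioned on the vector $\mathbf D$ of these variables being zero.

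The $y$ coordinate is independent and has the same form, with $\eta$ in place of $\sigma$. All rates and variances are positive.

### 2.3. Observation Model

For each $k$, scans take place at times $0=t_0<\dots<t_{n_k}=T$, and $\Delta_j=t_{j+1}-t_j$. At each scan, each living target is *detected* at its position with probability $p\in(0,1]$. We put $q=1-p$. The scan also contains a Poisson process of *false alarms* with intensity $\kappa(z)$.

These mechanisms are independent over targets and scans, and independent of each other and of the targets. Neither $p$ nor $\kappa$ depends on $k$. The data are the unlabeled points of each scan. SHL treat $p=1$, $\kappa=0$.

### 2.4. The tracking estimate

A *solution* $\theta$, written $(\mathcal U,\mathcal V,\mathcal P)$ in SHL, lists the initial targets and the events in each interval between scans. As in their event density, targets that die, split or merge in an interval are among those alive at its left endpoint. The solution also declares each observation to be a false alarm or a detection of a living target, with at most one detection per target and scan. Solutions that differ only in the names of targets are identified.

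The truth defines a solution $\theta^*$ as soon as no interval contains two events. Let $L(\theta)$ be the approximate likelihood of SHL, multiplied by the usual sensor factors (Reid, 1979). It is written out in Appendix A. The estimate $\hat\theta$ is any maximizer of $L$ over **all** solutions. When $p=1$ and $\kappa=0$, finitely many solutions have positive likelihood, and we put
$$\Pi_k(\theta)=L(\theta)\Big/\sum_{\theta'}L(\theta').$$
This is the distribution from which SHL form confidence sets.

A solution has the *correct genealogy* if there is a bijection between its targets and the true ones with two properties. First, it preserves the initial targets and all events, with their parents and offspring. Second, every observation that is a detection in both solutions is assigned to corresponding targets.

Let $\operatorname{Err}(\theta)$ be the number of observations that are false alarms in exactly one of $\theta$ and $\theta^*$. If the genealogy is correct, these are all the misassigned observations.

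## 3. Main results: Asymptotic properties

A *link* of a solution is a pair of consecutive detections of one of its targets. For a link $e$, let $x_e$ and $y_e$ be its squared increments in the two coordinates, divided by its duration $\Delta_e$. If $\theta$ has $\nu$ links, set
$$\tilde\sigma^2(\theta)=\frac1\nu\sum_e x_e\,1\{x_e+y_e\le\tau_\nu\},\tag{1}$$
and define $\tilde\eta^2(\theta)$ in the same way. We allow either $\tau_\nu=K_1\sqrt{\log\log\nu}$ with $K_1>0$, which is the choice of SHL, or $\tau_\nu=\infty$. For $\nu<3$ the values are arbitrary.

**Condition 1.** $\max_j\Delta_j=O(1/k)$.

**Condition 2.** The targets follow Sections 2.1 and 2.2. In each coordinate the drifts are deterministic and of the form $H_i(t)=\int_0^th_i(s)\,ds$, with $h_i\in L^2[0,T]$.

**Condition 3.** The event and location parameters inserted in $L(\theta)$ may depend on the data and on $\theta$. They lie in a fixed compact set on which all rates and variances are positive.

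**Condition 4** (ideal sensor). We have $p=1$, $\kappa=0$ and $\sigma^2,\eta^2\in[s_0,s_1]\subset(0,\infty)$. The diffusion variances inserted in $L(\theta)$ are either the true ones, or the points of $[s_0,s_1]$ nearest to the estimates (1).

**Theorem 1.** *Assume Conditions 1–4. Almost surely, for every $\varepsilon>0$,*
$$1-\Pi_k(\theta^*)=O(k^{-1+\varepsilon}).$$
*In particular, almost surely $\hat\theta=\theta^*$ for all large $k$.*

**Remark 1.** Conditions 1–4 correspond to Conditions 1–7 of SHL. The true solution eventually satisfies their Condition 8, so Theorem 1 contains their theorem. It also shows that the truncation in (1) is not needed, and that the smallest confidence set of any fixed level is eventually $\{\theta^*\}$. The exponent $-1$ cannot be improved; see the end of Appendix D.

For the remaining results, Condition 4 is replaced by the following.

**Condition 5** (imperfect sensor). The scans are $t_j=j\Delta$ with $\Delta=T/k$. The intensity $\kappa$ is continuous almost everywhere, vanishes outside a bounded Borel set $W$, and satisfies $0<\kappa_0\le\kappa\le\kappa_1$ on $W$. The likelihood uses the true $\sigma,\eta,p,\kappa$, and fixed values of the other parameters, which need not be the true ones.

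The limits depend on the random *exposure* $\Lambda$ and on a constant $\beta(p)$:
$$\Lambda=\sigma\eta\sum_{i=1}^m\int_{\xi_i}^{\zeta_i}\kappa(Z_i(t))\,dt,\qquad \beta(p)=\frac{\pi(1-p)(2+p)}{3p}.$$

**Theorem 2.** *Assume Conditions 2, 3 and 5.*

*(a) With probability tending to one, $\hat\theta$ has the correct genealogy. Its event times are in error by $O_P(1/k)$. Along $k=2^n$, the genealogy is almost surely correct for all large $n$.*

*(b) If $p=1$, then for $n=0,1,\dots$,*
$$P\{\operatorname{Err}(\hat\theta)=2n\mid\text{history and paths}\}\longrightarrow e^{-\pi\Lambda}\frac{(\pi\Lambda)^n}{n!}$$
*in probability. Moreover $P(\hat\theta=\theta^*)\to Ee^{-\pi\Lambda}$.*

*(c) If $p<1$, then $\operatorname{Err}(\hat\theta)/\log k\to\beta(p)\Lambda$ in probability. If in addition $\kappa=0$, then $P\{\operatorname{Err}(\hat\theta)=0\}\to1$.*

**Theorem 3.** *Assume Conditions 2 and 5. Let $\check\theta$ be any sequence of estimators, which may use the true values of all parameters.*

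*(a) If $p=1$ and all drifts vanish, then $\limsup_kP(\check\theta=\theta^*)\le Ee^{-\pi\Lambda}$.*

*(b) If $p<1$, then $P\{\operatorname{Err}(\check\theta)<(\beta(p)\Lambda-\delta)\log k\}\to0$ for every $\delta>0$.*

*(c) If $W$ has positive area, then for every $p$ and all drifts, $P(\check\theta=\theta^*)$ does not tend to one.*

**Remark 2.** Theorem 3(c) disproves the conjecture in Remark 6 of SHL, even for convergence in probability. It applies whatever gating or parameter estimates are used. Theorem 2(a) shows that their intuition is right at the level of targets and events.

## 4. A numerical illustration

The following numbers are evaluations of the limits, not simulations. Take $\sigma^2=\eta^2=0.1$ and $T=9$, as in the experiments of SHL. Suppose that four targets spend the whole window in a region where $\kappa=0.1$. Then $\Lambda=0.36$.

With $p=1$, the conditional probability of a perfect association tends to $e^{-0.36\pi}\approx0.32$. With $p=0.9$, the number of errors is asymptotically about $0.12\log k$, and with $p=0.5$ it is about $0.94\log k$. The number of detections is of order $k$, so in each case the fraction of errors vanishes.

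## 5. Conclusions & further work

With an ideal sensor, the likelihood identifies the true solution without any restriction on the search. With false alarms and missed detections it still identifies the genealogy, and its local errors match the lower bounds of Theorem 3.

Theorem 2 assumes equal spacing and known $\sigma,\eta,p,\kappa$. We have not treated joint estimation of these parameters. Smoother motion, such as integrated Brownian motion, also remains open.

## Appendix A: Model likelihood

In a solution $\theta$, let $N_j$ be the number of targets alive at $t_j$. Let $U_{a,j}$ be the number of events of type $a\in\{b,d,s,m\}$ in interval $j$. Put $r_j=\sum_aU_{a,j}$ and $r=\sum_jr_j$. The event density (A2) of SHL is
$$\frac{e^{-\lambda_0}\lambda_0^{N_0}}{N_0!}\prod_j\Big[e^{-\{\lambda_b+N_j(\lambda_d+\lambda_s+\lambda_m)\}\Delta_j}\prod_a\frac{(\lambda_{a,j}\Delta_j)^{U_{a,j}}}{U_{a,j}!}\Big].\tag{A1}$$
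Here $\lambda_{a,j}=\lambda_a$ for $a=b,d,s$ and $\lambda_{m,j}=2\lambda_m/(N_j-1)$, and the merger factor is absent if $N_j<2$.

The location density is the Gaussian density of the detections given $\mathbf D=0$. It is computed with zero drift and with each event at the midpoint of its interval. The likelihood $L(\theta)$ is the product of (A1), the location density, a factor $p$ per detection, a factor $q$ per missed detection, and a factor $\kappa(z)$ per false alarm $z$. We take $0^0=1$.

Represent a false alarm $z$ by a *loop* $(z,z)$. Let $M(\theta)$ be the set of links and loops of $\theta$, together called *edges*, and write $M^*=M(\theta^*)$. A link whose endpoints are $a$ scans and time $t$ apart has *gap* $a$. Define the weights of links and loops by
$$w(z,z')=pq^{a-1}\phi_t(z'-z),\qquad w(z,z)=\kappa(z),$$
where $\phi_t$ is the $\mathcal N(0,\operatorname{diag}(\sigma^2t,\eta^2t))$ density.

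The *skeleton* of $\theta$ consists of its targets and events, with their intervals, and the first and last detection of each target. Let $u(\theta)$ count the missed detections that do not lie between two detections of the same target.

**Lemma 1.** *Under Condition 3,*
$$L(\theta)=A(\theta)\,q^{u(\theta)}\prod_j\Delta_j^{r_j}\prod_{e\in M(\theta)}w(e),\tag{A2}$$
*where $A$ has the following properties.*

1. *For fixed parameters, $A(\theta)$ depends only on the skeleton.*
2. *$A(\theta)\le C^{1+r+N_0}/N_0!$, with $C$ independent of $k$, $\theta$ and the data.*
3. *If $r+N_0\le R$ and all first and last detections have norm at most $R$, then $A(\theta)\ge c(R)>0$.*

*With zero drift and given the history, the exact joint density of the data and their assignment is also a function of the skeleton times $\prod_ew(e)$. This holds with or without the conditioning on $\mathbf D=0$.*

*Proof.* The event factors, and the one remaining factor $p$ per detected target, satisfy 1–3. There are at most $N_0+2r$ targets. It remains to treat the location density, one coordinate at a time.

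Let $\mathbf I$ be the vector of link increments and $\mathbf F$ the vector of first detections. With brackets denoting densities under the unconditioned law, the location density is
$$[\mathbf I]\cdot[\mathbf F,\mathbf D\mid\mathbf I](\mathbf F,0)\,/\,[\mathbf D](0).$$
The factor $[\mathbf I]$ is the product of the Gaussian factors in the link weights.

Each coordinate of $(\mathbf F,\mathbf D)$ is a linear combination of noises and Brownian increments with coefficients in $[-1,1]$. The link increments of a target enter only through their sum, which is its last detection minus its first. This proves 1. The same argument with the exact event times proves the final assertion.

Order the coordinates of $\mathbf F$ by the starting times of the targets, and put $\mathbf D$ last. Each coordinate then contains an independent noise, of variance bounded below, that is absent from $\mathbf I$ and from the earlier coordinates. Hence $[\mathbf F,\mathbf D\mid\mathbf I]\le C^{r+N_0}$ and $[\mathbf D](0)\le C^r$.

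Under the hypothesis of 3, the conditional covariance matrix has bounded size, bounded entries, and determinant bounded below. The conditional mean and the argument are also bounded. This proves 3.

For 2 we need $[\mathbf D](0)\ge c^{r+N_0}$. Reveal the starting and final positions of the targets in order of their starting times. Each is Gaussian with bounded variance, centered at $\mu_{X_0}$, at an earlier position, or at the mean of two earlier positions. If all earlier positions lie in $[\mu_{X_0}-1,\mu_{X_0}+1]$, then so does the next one with probability at least $c$. When all of them lie there, each coordinate of $\mathbf D$ independently has density at least $c$ at zero. ∎

Under Condition 5, property 2 shows that $L$ attains its maximum for large $k$, since only finitely many solutions have given values of $r$ and $N_0$.

## Appendix B: Technical Lemmas

Let $P_0$ be the law of the model with zero drift and without the conditioning on $\mathbf D=0$.

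**Lemma 2.** *$P$ and $P_0$ have the same null sets, and $P(E_k)\to0$ if and only if $P_0(E_k)\to0$.*

*Proof.* By the Cameron–Martin theorem, shifting Brownian motion by the integral of an $L^2$ function gives an equivalent law. Conditioning on $\mathbf D=0$ multiplies the law of the paths by a normalized product of positive Gaussian densities. So $dP/dP_0$ is a positive function of the history and the paths, and it does not depend on $k$. ∎

From now on we work under $P_0$ and condition on the history, unless stated otherwise. Limits in probability pass to the unconditional law by dominated convergence, and then to $P$ by Lemma 2.

Constants $c,C>0$ never depend on $k$ or on the solution. They may depend on the history. In statements that hold path by path, they and the meaning of "large $k$" may also depend on the paths.

We use three classical almost sure properties of a standard planar Brownian motion $B$; see Revuz & Yor (1999) and Lemmas 1 and 2 of SHL.

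- Started away from the origin, $B$ never hits the origin.
- For each $\varepsilon>0$, $|B(t)-B(s)|^2\le2(1+\varepsilon)|t-s|\log(1/|t-s|)$ for all sufficiently close $s,t\in[0,T]$.
- For fixed $s$, $|B(t)-B(s)|^2=O(|t-s|\log\log(1/|t-s|))$ as $t\to s$.

**Lemma 3.** *Almost surely, $|s-t|+|Z_i(s)-Z_{i'}(t)|\ge c$ for all $i\ne i'$ and all $s,t$ in the respective lifetimes.*

*Proof.* By compactness it suffices to show that $Z_i(t)\ne Z_{i'}(t)$ at all common times. Suppose $\xi_i\ge\xi_{i'}$. At time $\xi_i$ the difference contains the independent starting noise of target $i$, so it is nonzero. Afterwards it is an invertible linear image of a planar Brownian motion. ∎

Call the edges of $M(\theta)\setminus M^*$ *new* and those of $M^*\setminus M(\theta)$ *old*.

### B.1. Estimated variances

Let $W_\theta(M)$ be the product of the weights of the links in $M$, at the variances used for $\theta$. For $\varepsilon\in(0,1)$ put
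$$w^+(e)=\frac1{\Delta_e}\exp\Big\{-\frac{x_e+y_e}{2s_1}\Big\},\qquad w^-(e)=\frac1{\Delta_e}\exp\Big\{-\frac{1+\varepsilon}2\Big(\frac{x_e}{\sigma^2}+\frac{y_e}{\eta^2}\Big)\Big\}.$$

**Lemma 4.** *Assume Conditions 1–4 and $m\ge1$. Almost surely, for large $k$ and all $\theta$ with $L(\theta)>0$,*
$$\frac{W_\theta(M(\theta))}{W_{\theta^*}(M^*)}\le k^\varepsilon C^d\,\frac{\prod_{\rm new}w^+(e)}{\prod_{\rm old}w^-(e)},$$
*where $d$ is the total number of new and old links.*

*Proof.* The claim is immediate if the true variances are used or if $d=0$. Otherwise write the left side as
$$\frac{W_\theta(M^*)}{W_{\theta^*}(M^*)}\cdot\frac{W_\theta(\text{new})}{W_\theta(\text{old})}.\tag{A3}$$
We always have $W_\theta(\text{new})\le C^d\prod w^+$.

There are $\nu^*\ge ck$ true links. For each $k$ their pairs $(x_e,y_e)$ are i.i.d., with a fixed law that has all moments. By the fourth moment bound and the Borel–Cantelli lemma, the average over true links of any fixed function of polynomial growth converges almost surely.

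Choose $K$ large and then $\delta\in(0,1/2)$ small, so that
$$\frac{E[x_e1\{x_e+y_e\le K\}]-K\delta}{1+\delta}>\frac{\sigma^2}{1+\varepsilon},\tag{A4}$$
and so that the same holds for $y_e$ and $\eta^2$.

*Case $d\ge\delta\nu^*$.* Here $\nu^*+\sum_{M^*}(x_e+y_e)\le Cd$. So the first factor of (A3) is at most $C^d$, and $W_\theta(\text{old})\ge c^d\prod_{\rm old}\Delta_e^{-1}$. The claim follows.

*Case $d<\delta\nu^*$.* By (A4), the variances used for $\theta$ are at least $\sigma^2/(1+\varepsilon)$ and $\eta^2/(1+\varepsilon)$. Hence $W_\theta(\text{old})\ge c^d\prod w^-$.

It remains to bound the first factor of (A3), and we treat its $x$ part. Let $S$ be the average of $x_e$ over $M^*$, and let $s$ and $s^*$ be the variances used for $\theta$ and $\theta^*$. The logarithm of this part is $F(s)-F(s^*)$, where $F'(v)=\nu^*(S-v)/(2v^2)$.

If $s<s^*$, then $s^*\le\tilde\sigma^2(\theta^*)\le S$, so the difference is nonpositive. If $s>s^*$, then $s^*\ge\tilde\sigma^2(\theta^*)$. In both cases
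$$F(s)-F(s^*)\le C\,\{S-\tilde\sigma^2(\theta^*)\}\,\nu^*|s-s^*|.\tag{A5}$$
Without truncation the right side is zero. With truncation, put $\tau=\tau_{\nu^*}$. Since $x1\{x+y>\tau\}\le(x+y)^3/\tau^2$, we have $S-\tilde\sigma^2(\theta^*)\le C/\tau^2$.

The truncation levels of the two solutions differ by at most $Cd/\nu^*$. The variable $x_e+y_e$ has a bounded density. So the number of true links for which it lies within $Cd/\nu^*$ of $\tau$ is binomial with mean at most $C'd$. By Chernoff's bound, this number exceeds $(2C'+1)d+2\log k$ with probability at most $e^{-d}k^{-2}$, which is summable over $d$ and $k$.

Thus for large $k$ the two sums in (1) differ in at most $C(d+\log k)$ terms, each at most $2\tau$. Their denominators differ by at most $d$. Therefore $\nu^*|s-s^*|\le C\tau(d+\log k)$, and (A5) is at most $C(d+\log k)/\tau$. Since $\tau\to\infty$, the lemma follows. ∎

### B.2. Alternating paths

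In the rest of Appendix B and in Appendix C, assume Conditions 2, 3 and 5. Rescale the axes so that $\sigma=\eta=1$. This multiplies the intensity by $\sigma\eta$ and preserves $\Lambda$ and $\hat\theta$. Set
$$\ell=\lceil\log^2k\rceil,\qquad\varepsilon=1/100.$$

Two observations are *neighbors* if they are at most $\ell$ scans and distance $\ell\sqrt\Delta$ apart. Loops and links between neighbors are *near*, and other links are *far*. Every link has weight at most $Ck$. A far link has weight at most $Ck\max(q^\ell,e^{-\ell/2})\le e^{-c\ell}$. Let $\mathcal N$ be the event that all true links are near. Then $P_0(\mathcal N^c)\le Cke^{-c\ell}$.

Give each observation $z$ two copies, $z^+$ and $z^-$, and let the edge $(z,z')$ join $z^+$ to $z'^-$. We call $z$ its *tail* and $z'$ its *head*. Then $M(\theta)$ is a matching. Its unmatched copies are $z^-$ for first detections and $z^+$ for last detections. We call them the *ends* of $\theta$.

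The symmetric difference of $M(\theta)$ and $M^*$ splits into *components*. These are paths and cycles whose edges are alternately old and new. The extremities of the paths are exactly the copies that are ends of one solution and not of the other. The *gain* of a component, or of a part of one, is
$$g=\prod_{\rm new}w(e)\Big/\prod_{\rm old}w(e).$$

List the detections of a true target in order as $z_s$, and let link $s$ be $(z_s,z_{s+1})$. A *segment* is a sequence $\gamma=(\gamma_0,\dots,\gamma_n)$, $n\ge0$, of distinct link indices with $\gamma_{h+1}\ge\gamma_h-1$. It stands for the alternating path with these old links and with new edges $(z_{\gamma_h},z_{\gamma_{h+1}+1})$. A step of $-1$ creates a loop, and a forward step creates a link that skips detections. Put $|\gamma|=\max\gamma-\min\gamma+1$.

A segment with no forward step is a *descent*. After its first forward step, a segment is above $\gamma_0$ and cannot come back without repeating $\gamma_0$. Hence
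$$\gamma_n\le\gamma_0\quad\Longrightarrow\quad\gamma\text{ is a descent.}\tag{A6}$$
We say that $\gamma$ is *based* at the scan of $z_{\min\gamma}$. The next lemma is the main estimate.

**Lemma 5.** *There is $\rho=\rho(p)\in(0,1)$ such that, for large $k$ and every scan $j$, the sum*
$$\Gamma_j=\sum_{\gamma\text{ based at }j}\rho^{-|\gamma|}g(\gamma)$$
*satisfies $E_0[\Gamma_j;\mathcal N]\le C\ell^3/k$. The descents of size $b$ based at $j$ have expected total gain on $\mathcal N$ at most $(C\ell^3/k)^b$.*

*Proof.* Fix a target and condition on its detection $z_0$ at scan $j$. Continue its motion and its detections indefinitely. For each segment, replace $\mathcal N$ by the requirement that the true links in its range are near. These changes only increase the sums.

Let $\min\gamma=0$ and $|\gamma|=b$, and let $a_s$ be the gap of link $s$. The joint density of the gaps and of $z_1,\dots,z_b$ is the product of the weights of links $0,\dots,b-1$. So the old weights cancel, and the expected gain is at most
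$$\sum_{a_0,\dots,a_{b-1}\le\ell}\ \int_{\{|z_{s+1}-z_s|\le\ell\sqrt\Delta\text{ for all }s\}}\ \prod_{e\in M_\gamma}w(e)\,dz_1\cdots dz_b.\tag{A7}$$
Here $M_\gamma$ consists of the new edges and of those links $0,\dots,b-1$ that are not in $\gamma$.

Each of $z_1,\dots,z_b$, except $z_{\gamma_0+1}$, is the head of one edge of $M_\gamma$. Each of $z_0,\dots,z_{b-1}$, except $z_{\gamma_n}$, is the tail of one.

Integrate in the order $z_b,\dots,z_1$. The head of a link with gap $a$ contributes at most $pq^{a-1}$. A point with a loop contributes at most $C\ell^2/k$, and so does $z_{\gamma_0+1}$. In a descent all $b$ points are of the second kind, so (A7) is at most $(C\ell^3/k)^b$. If $q=0$, only descents have positive gain, and the lemma follows with $\rho=1/2$.

Now let $q>0$, and fix $b$ and the first and last indices $\gamma_0<\gamma_n$. The segment starts by descending from $\gamma_0$ to $0$, and finishes by descending from $b-1$ to $\gamma_n$. So $z_1,\dots,z_{\gamma_0}$ and $z_{\gamma_n+1},\dots,z_{b-1}$ carry loops, and $z_b$ is the head of a link.

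Counting heads and tails among $z_0,\dots,z_s$ shows that the time between $z_s$ and $z_{s+1}$ is covered by
$$c_s=1+1\{s>\gamma_0\}-1\{s\ge\gamma_n\}$$
links of $M_\gamma$. The links therefore contribute $q^{\sum c_sa_s}$, times a factor $p/q$ each.

Reading from left to right, $M_\gamma$, and hence $\gamma$, is determined by one choice for each $s$ with $\gamma_0<s<\gamma_n$. Either $z_{s+1}$ carries a loop, or it is the head of one of the two covering links. Summing over this choice and over $a_s$ gives at most
$$\Big(\frac{2p}q+\frac{C\ell^2}k\Big)\sum_{a\ge1}q^{2a}=\frac{2q}{1+q}+o(1)\le\rho_0$$
for a fixed $\rho_0<1$.

The index $s=b-1$ gives at most $(p/q)\sum_{a\ge1}q^a=1$. Every other index gives at most $C\ell^3/k\le\rho_0$, and $s=\gamma_0$ is such an index. After summing over $\gamma_0$ and $\gamma_n$, the total for size $b$ is at most $Cb^2\rho_0^{b-2}\ell^3/k$. Take any $\rho\in(\rho_0,1)$. ∎

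An *anchor* is a true event time, or one of the times $0$ and $T$. An *intruder* is a false alarm that is a neighbor of a true detection. A *false pair* is a pair of neighboring false alarms, dated by its earlier member. Anchors, intruders and false pairs are together called *spots*.

A *move of order $n$* changes $\theta^*$ as follows. Take detections $z_s$ and $z_{s+n+1}$ of one target, and relabel the $n$ detections between them as false alarms. Then join $z_s$ to $z_{s+n+1}$, either directly (if $n\ge1$) or through one false alarm of $\theta^*$ in an intermediate scan. Each move is an alternating cycle. There are three moves of order less than two:

- a *deletion*, which has order 1 and joins directly;
- an *insertion*, which has order 0;
- an *exchange*, which has order 1 and joins through a false alarm.

**Lemma 6.** *With probability at least $1-Ce^{-c\sqrt{\log k}}$, the following good event holds.*

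- **(G1)** *$\mathcal N$ holds and $u(\theta^*)\le\sqrt{\log k}$.*
- **(G2)** *Different spots are more than $\ell^4$ scans apart.*
- **(G3)** *Every segment has $g(\gamma)\le k^\varepsilon\rho^{|\gamma|}$. If it is based within $2\ell^3$ scans of an anchor or an intruder, then $g(\gamma)\le k^{-1+\varepsilon}$.*
- **(G4)** *Every move of order at least two whose edges are all near has gain less than one.*

*Proof.* For (G1), $u(\theta^*)$ is bounded by a sum of $2m$ geometric variables.

Given the detections, the expected number of intruders in a scan is at most $C\ell^3/k$, and the same holds for false pairs. We apply the Poisson moment formula to violations of (G2). Those involving an anchor have expected number at most $C\ell^7/k$. Those involving two spots with no false alarm in common have expected number at most $Ck\ell^4(\ell^3/k)^2$. Those involving two spots with a common false alarm have expected number at most $Ck(\ell^3/k)^2$.

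By Lemma 5, $E_0[\sum_j\Gamma_j;\mathcal N]\le C\ell^3$. Given the detections, a fixed scan is within $2\ell^3$ scans of an intruder with probability at most $C\ell^6/k$. So the sum of $\Gamma_j$ over scans this close to an anchor or an intruder has expectation at most $C\ell^9/k$ on $\mathcal N$. By Markov's inequality, (G3) fails on $\mathcal N$ with probability at most $C\ell^9k^{-\varepsilon}$.

A move of order $n$ is a descent of size $n+1$, closed by one link or by two links and an old loop. A given detection has on average at most $C\ell^3/k$ neighboring false alarms. So the moves in (G4) have expected total gain on $\mathcal N$ at most
$$Ck\Big(k+k^2\frac{\ell^3}k\Big)\sum_{n\ge2}\Big(\frac{C\ell^3}k\Big)^{n+1}\le\frac{C\ell^{12}}k.$$
Markov's inequality completes the proof. ∎

**Lemma 7.** *Fix a target $i$. For each $k$ let $(v_j)$ be a nonnegative stationary ergodic sequence, whose law does not depend on $k$ and has finite mean $\bar v$. Let $\bar\kappa_j$ lie between the infimum and the supremum of $\kappa$ on a disc about $Z_i(t_j)$, whose radius tends to zero in probability uniformly in $j$. Then, in probability,*
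$$\sum_{t_j\in[\xi_i,\zeta_i]}\Delta\,v_j\bar\kappa_j\longrightarrow\bar v\int_{\xi_i}^{\zeta_i}\kappa(Z_i(t))\,dt.$$

*Proof.* Divide the lifetime into $n$ equal intervals. On each interval $J$, the ergodic theorem gives $\sum_{t_j\in J}\Delta v_j\to\bar v|J|$ in probability. Bound $\bar\kappa_j$ by the infimum and supremum of $\kappa$ on the $1/n$-neighborhood of $Z_i(J)$.

Since $Z_i(t)$ has a density, almost surely $\kappa$ is continuous at $Z_i(t)$ for almost every $t$. By dominated convergence, the resulting upper and lower limits both tend to the stated value as $n\to\infty$. ∎

## Appendix C: Propositions

On the good event and for large $k$, Lemma 3 and (G2) determine the connected classes of the neighbor relation. They are single false alarms, false pairs, and one class $O_i$ for each target $i$, consisting of its detections and its intruders. We first classify the ways in which a solution can differ from the truth.

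**Proposition 1.** *On the good event and for large $k$, let $L(\theta)>0$. Each component can be assigned to one of the following kinds, and those containing a far edge to kind 1.*

1. *A component with gain at most $e^{-c\ell}$.*
2. *A move whose edges are all near.*
3. *A single old loop, so that $\theta$ has a target with exactly one detection. The gain is at most $C$.*
4. *The path loop–link–loop on a false pair, so that the pair is a whole track of $\theta$. The gain is at most $Ck$.*
5. *A path within one $O_i$ that spans at most $3\ell^2$ scans. The gain is at most $Ck^{2\varepsilon}$, and at most $Ck^{-1+\varepsilon}$ if the path comes within $\ell^3$ scans of an anchor.*

*Proof.* Remove the far edges from the component; they are all new. Each remaining *piece* lies in one class. Outside the classes $O_i$, a piece is a single old loop or has the form loop–link–loop. Its gain is at most $C$ or $Ck$ respectively.

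Consider a piece in $O_i$ that is a path. No intruder is a neighbor of the first or last detection of $i$. So a near edge at an end of $\theta^*$ must be a loop. The piece is therefore a succession of maximal segments and loops of intruders, joined by links of weight at most $Ck$, possibly with a new loop at either extremity.

Call a segment *long* if $|\gamma|>\ell$. Any other segment spans at most $\ell^2$ scans. By (G2), a segment between two different intruders is long. So a piece with $n\ge1$ long segments has at most $n+1$ intruders and at most two other segments. By (G3) its gain is at most
$$C(Ck^2)^{n+1}k^{2\varepsilon}(k^\varepsilon\rho^\ell)^n\le e^{-c\ell}.\tag{A8}$$

A piece with no long segment has at most one intruder and spans at most $3\ell^2$ scans. If it has an intruder, each of its at most two segments has gain at most $k^{-1+\varepsilon}$, and is joined to the intruder by a link of weight at most $Ck$. The gain of the piece is then at most $Ck^{2\varepsilon}$, and by (G2) the piece does not come within $\ell^3$ scans of an anchor. If it has no intruder, it has exactly one segment, and (G3) gives the bounds of kind 5.

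In particular, every piece that is a path has gain at most $Ck$. A component with $n\ge1$ far edges has at most $n+1$ pieces. Its gain is at most $(Ck)^{n+1}e^{-cn\ell}$, so it is of kind 1.

There remain the cycles of near edges, each of which lies in some $O_i$.

- With two or more intruders, all segments are long and (A8) applies.
- With one intruder $z$, there is one segment, and the cycle has new links $(z_{\gamma_n},z)$ and $(z,z_{\gamma_0+1})$. The order of the scans forces $\gamma_n\le\gamma_0$.
- With no intruder, the cycle has a forward step. Removing it leaves a segment with $\gamma_n<\gamma_0$.

In the last two cases the segment is a descent by (A6), so the cycle is a move. ∎

A path may have a large gain. The next proposition shows that it never pays for the events it requires.

**Proposition 2.** *On the good event and for large $k$, every maximizer $\hat\theta$ has the correct genealogy and satisfies $u(\hat\theta)\le u(\theta^*)+C$. All its components are deletions, insertions or exchanges, with near edges and with gain at least one.*

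*Proof.* **Step 1: a competitor.** Apply to $M^*$ all the components of $\hat\theta$ of kind 2. These are disjoint alternating cycles of near edges, so the result is a matching with the same ends as $M^*$. Links go forward in time. Hence they form one chain in each $O_i$, from the first detection to the last, and there are no links elsewhere.

This matching defines a solution $\tilde\theta$ with the skeleton of $\theta^*$. Let $r$ and $r^*$ be the numbers of events in $\hat\theta$ and $\theta^*$. By Lemma 1,
$$1\le\frac{L(\hat\theta)}{L(\tilde\theta)}=\frac{A(\hat\theta)}{A(\theta^*)}\,q^{u(\hat\theta)-u(\theta^*)}\Delta^{r-r^*}\prod_{\text{kinds }1,3,4,5}g.\tag{A9}$$
If $q=0$, both values of $u$ are zero.

We have $A(\theta^*)\ge c$, and $q^{-u(\theta^*)}\le k^\varepsilon$ by (G1). The number of paths is at most the number of ends of the two solutions, which is at most $2(N_0+2r)+2m$. So $A(\hat\theta)$ and the constants in the gains of all paths together contribute at most $C^{1+r+N_0}/N_0!\le C'^{\,1+r}$.

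**Step 2: charging gains to events.** Each end of $\hat\theta$ is *attached* to the start or the finish of its target, which is an event of $\hat\theta$ or one of the times $0,T$. Call the end *late* if more than $\ell$ detections are missed in between.

A *defect* is a component of kind 1, a late end, or an undetected target of $\hat\theta$ that lives for more than $\ell$ scans. Each defect contributes its own factor of at most $e^{-c\ell}$ to (A9). Let $n_d$ be the number of defects.

Call an event of $\hat\theta$ *stray* if it is more than $5\ell^2$ scans from all anchors. Let there be $r_s$ stray events and $r_a=r-r_s$ others. Let $n_a$ count the paths of kind 5 that come within $\ell^3$ scans of an anchor.

All other paths of kind 5, and all paths of kind 4, stay more than $\ell^3$ scans from the anchors. Their extremities are therefore ends of $\hat\theta$, and each is late or attached to a stray event. Charge $k^{1/2}$ to each extremity of a path of kind 4, and $k^\varepsilon$ to each extremity of such a path of kind 5. Up to the constants counted in Step 1, these charges cover the gains.

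The charge on a late end is absorbed by its factor $e^{-c\ell}$. An event has at most three attached ends. Among those that are not late, at most one comes from a path of kind 4. Indeed, different false pairs are far apart by (G2), and the two ends of one track are attached to different events. So a stray event carries a charge of at most $k^{1/2+2\varepsilon}$, against its own factor $C/k$. Thus (A9) gives, with $C\ge1$,
$$1\le k^{2\varepsilon}\,(C/k)^{r_a-r^*}\,k^{-r_s/4-n_a/2}\,e^{-c\ell n_d}.\tag{A10}$$

**Step 3: counting events.** The number $r^*$ is fixed, and $e^{-c\ell}$ is smaller than any power of $k$. So (A10) forces $n_d=0$.

Each true event has an end of $\theta^*$ within $\sqrt{\log k}+1$ scans. This end is either an end of $\hat\theta$ or an extremity of a path of kind 5. In the second case the other extremity is an end of $\hat\theta$, because the other end of $\theta^*$ in the same class is of order $k$ scans away. No end is late, so in both cases $\hat\theta$ has an event within $5\ell^2$ scans of the true event.

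Distinct anchors are of order $k$ scans apart, so $r_a\ge r^*$. Now (A10) forces $r_a=r^*$ and $r_s=n_a=0$. Thus $\hat\theta$ has exactly one event close to each true event and no others, and there are no paths of kinds 4 or 5.

It follows that every target of $\hat\theta$ lives for of order $k$ scans. Since $n_d=0$, every target has at least two detections. This excludes kind 3, so $M(\hat\theta)=M(\tilde\theta)$.

**Step 4: conclusion.** Let the target of $\hat\theta$ whose chain lies in $O_i$ correspond to target $i$. Its ends are the true ends, and they are not late. Each is therefore attached to the event close to the corresponding true event, or to the same time $0$ or $T$. So the genealogy is correct.

For $q>0$, (A9) now gives $1\le Cq^{u(\hat\theta)-u(\theta^*)}$, which is the bound on $u(\hat\theta)$.

Finally, undoing one move in $\hat\theta$ preserves its skeleton. By Lemma 1 this divides the likelihood by the gain of the move. Each gain is therefore at least one, and (G4) excludes orders of two or more. ∎

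It remains to count the favorable moves. For $p<1$ and $0\le\alpha<1$, let $I_k(\alpha)$ be the number of false alarms that admit an insertion with gain at least $k^\alpha$. For $p=1$, let $S_k$ be the number of false alarms that admit an exchange with gain greater than one.

**Proposition 3.**

*(a) The expected number of deletions and exchanges with gain at least one is $O(1)$.*

*(b) If $p<1$, then $I_k(\alpha)/\log k\to(1-\alpha)\beta(p)\Lambda$ in probability.*

*(c) If $p=1$, then given the paths $S_k$ is Poisson, and its mean tends to $\pi\Lambda$ in probability. Almost surely no exchange has gain exactly one.*

*Proof.* Let $z$ be $a$ scans after $z'$ and $b$ scans before $z''$. Put $\bar z=(bz'+az'')/(a+b)$ and $v=ab/(a+b)$. For $q>0$, the Brownian bridge formula gives
$$\frac{w(z',z)\,w(z,z'')}{w(z',z'')}=\frac pq\,\phi_{v\Delta}(z-\bar z).\tag{A11}$$

(a) Continue the targets indefinitely, as in Lemma 5, and fix the scan of $z'$. Let $z',z,z''$ be consecutive detections. A deletion has gain zero if $q=0$. Otherwise, given the gaps, $\exp\{-|z-\bar z|^2/(2v\Delta)\}$ is uniform on $(0,1)$. By (A11), deleting $z$ has gain at least one with conditional probability at most $2\pi v\Delta q\kappa_1/p$. This has expectation $O(1/k)$.

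For exchanges, put $\psi(e)=-\log\{2\pi\Delta w(e)\}$, which is nonnegative for every link. If replacing $z$ by a false alarm $y$ has gain at least one, then
$$\psi(z',y)\le Q:=\psi(z',z)+\psi(z,z'')+\log(\kappa_1/\kappa_0).$$
So $y$ lies in one of at most $a+b$ scans, and in a disc of area $2\pi(a+b)\Delta Q$. The gaps and $Q$ have all moments bounded, so the expected number of such $y$ is $O(1/k)$. Summing over scans and targets proves (a).

(b) Suppose target $i$ is missed at scan $j$, between two detections. By (A11), a false alarm $z\in W$ in that scan has insertion gain at least $k^\alpha$ exactly when
$$|z-\bar z|^2\le2v\Delta\Big\{(1-\alpha)\log k+\log\frac p{2\pi Tqv\kappa(z)}\Big\}.$$
On $\mathcal N$ we have $1/2\le v\le\ell$, so the last logarithm is uniformly $O(\log\log k)$. These regions shrink uniformly to the points $Z_i(t_j)$. By Lemma 3, those of different targets in one scan are disjoint for large $k$.

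Given the paths and the detections, $I_k(\alpha)$ is therefore Poisson with mean
$$(1+o(1))\,2\pi(1-\alpha)\log k\sum_{i,j}\Delta\,v_{ij}\bar\kappa_{ij}.$$
Here $\bar\kappa_{ij}$ is as in Lemma 7, and $v_{ij}$ equals $v$ at a missed scan and zero at a detection.

Extend the detection indicators to a two-sided i.i.d. sequence. This makes $(v_{ij})_j$ stationary and ergodic. The scans before the first and after the last detection change the sum by $o_P(1)$.

At a missed scan, $a$ and $b$ are independent geometric variables with mean $1/p$. Given $a+b=n$, the variable $a$ is uniform on $\{1,\dots,n-1\}$, so $E[v\mid n]=(n+1)/6$. Hence
$$Ev_{ij}=q\,\frac{2/p+1}6=\frac{\beta(p)}{2\pi}.$$
Lemma 7 and Chebyshev's inequality for the Poisson law give (b).

(c) Now $a=b=1$, and an exchange takes place within one scan. Put $v_{ij}=|Z_i(t_j)-\bar z|^2/\Delta$. These variables form part of a stationary 1-dependent sequence with mean one. The gain from exchanging $Z_i(t_j)$ for a false alarm $z$ is
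$$\frac{\kappa(Z_i(t_j))}{\kappa(z)}\exp\{v_{ij}-|z-\bar z|^2/\Delta\}.$$
Given $z\ne Z_i(t_j)$, the exponent is a nonconstant affine function of $\bar z$. The three points have a joint density, so ties have probability zero.

The part of $W$ where the gain exceeds one lies in a disc about $Z_i(t_j)$, whose radius tends to zero uniformly by continuity of the paths. Take the disc large enough to contain all $z$ with $|z-\bar z|^2\le\Delta\{v_{ij}+\log(\kappa_1/\kappa_0)\}$. Let $\omega_{ij}$ be the oscillation of $\kappa$ on it. The integral of $\kappa$ over the region where the gain exceeds one is
$$\pi\Delta v_{ij}\kappa(Z_i(t_j))+O\{\Delta(1+v_{ij})\omega_{ij}\}.$$
To see this, suppose first that $\omega_{ij}<\kappa_0$. Then the disc is either outside $W$, or inside $W$ with $|\log\{\kappa(Z_i(t_j))/\kappa(z)\}|\le\omega_{ij}/\kappa_0$. If instead $\omega_{ij}\ge\kappa_0$, both the integral and the main term are $O\{\Delta(1+v_{ij})\}$.

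By Lemma 7, the main terms sum to $\pi\Lambda+o_P(1)$. Applying it to the suprema and infima of $\kappa$ shows that the error terms sum to $o_P(1)$. The regions of different targets are eventually disjoint, which proves (c). ∎

## Appendix D: Proof of Theorem 1

If $m=0$, only the empty solution has positive likelihood, so assume $m\ge1$.

A solution with positive likelihood amounts to a choice of one *configuration* for each interval. A configuration groups the observations at the two endpoints into links, births, deaths, splits and mergers. Each scan has at most $m$ observations. So the number of configurations per interval is bounded, and each has at most $m$ links and $2m$ events.

Fix $\varepsilon\in(0,1/(3m))$. Let $J(\theta)$ be the set of intervals in which $\theta$ has a wrong configuration. By Lemmas 1 and 4,
$$\frac{L(\theta)}{L(\theta^*)}\le Ck^\varepsilon\prod_{j\in J(\theta)}CR_j,\qquad R_j=\Delta_j^{r_j-r_j^*}\,\frac{\prod_{\rm new}w^+(e)}{\prod_{\rm old}w^-(e)}.\tag{A12}$$
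The products in $R_j$ run over the links in interval $j$, so $R_j$ depends only on the configuration there.

For large $k$, Lévy's modulus gives $w^-(e)\ge\Delta_j^{-1+(1+\varepsilon)^2}\ge\Delta_j^{3\varepsilon}$ for every true link in interval $j$. If the interval contains a true event, the law of the iterated logarithm on both sides of the event time gives $w^-(e)\ge\Delta_j^{-1+\varepsilon}$. A wrong configuration falls into one of four cases.

1. *It has a new link.* Every new link joins different true targets. By Lemma 3 it has $w^+\le\Delta_j^{-1}e^{-c/\Delta_j}$. Hence $R_j\le\Delta_j^2$.
2. *It has no new link, and there is no true event.* Some true link is broken, so the configuration has an event. A single event would change the number of targets, so $r_j\ge2$. Hence $R_j\le\Delta_j^{2-3m\varepsilon}$.
3. *It has no new link, there is a true event, and some true link is broken.* Then $r_j\ge1=r_j^*$, so $R_j\le\Delta_j^{1-\varepsilon}$.
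4. *It has exactly the true links, and there is a true event.* The true event is the only single event that accounts for the unlinked observations. So $r_j\ge2$ and $R_j\le\Delta_j$.

Let $\epsilon_j$ be the sum of $CR_j$ over the wrong configurations in interval $j$. Only $r^*$ intervals contain a true event, and $\sum_j\Delta_j=T$. Condition 1 therefore gives $\sum_j\epsilon_j\le Ck^{-1+3m\varepsilon}$. Summing (A12) over all solutions,
$$\sum_{\theta\ne\theta^*}\frac{L(\theta)}{L(\theta^*)}\le Ck^\varepsilon\Big\{\prod_j(1+\epsilon_j)-1\Big\}\le Ck^{-1+(3m+1)\varepsilon}.$$
Let $\varepsilon$ tend to zero along a sequence, and apply Lemma 2. ∎

To see that the exponent is sharp, take fixed parameters and equally spaced scans. With positive probability, some target dies while another is alive. Replace that death, and the link of the other target in the same interval, by a merger. This keeps the number of events and removes one link of weight at most $Ck$. By Lemma 1 the likelihood ratio is at least $c/k$. So $1-\Pi_k(\theta^*)\ge c'/k$ for large $k$ on this event.

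## Appendix E: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) The statements about the genealogy follow from Lemma 6 and Proposition 2. The failure probabilities in Lemma 6 are summable along $k=2^n$. The two solutions have the same ends, so corresponding event times differ by at most $\{u(\hat\theta)+u(\theta^*)+1\}\Delta=O_P(1/k)$.

(b) If $p=1$, then $u(\hat\theta)=u(\theta^*)=0$. So on the good event and for large $k$, $\hat\theta$ has the true skeleton. Its only possible components are exchanges.

By Proposition 1, an exchange with gain greater than one has near edges, and so uses an intruder. By (G2), exchanges at different intruders are disjoint. By Lemma 1, each multiplies the likelihood by its gain, whichever others are performed.

Hence $\hat\theta$ performs exactly the exchanges with gain greater than one. So $\operatorname{Err}(\hat\theta)=2S_k$, and $\hat\theta=\theta^*$ if and only if $S_k=0$. The conditional law of $S_k$ given the paths is the same under $P$ and $P_0$. Proposition 3(c) and Lemma 2 now give (b).

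(c) Propositions 2 and 3(a) give $\operatorname{Err}(\hat\theta)\le I_k(0)+O_P(1)$. The upper bound follows from Proposition 3(b), and the lower bound is Theorem 3(b), proved next. If $\kappa=0$, there are no false alarms and every deletion has gain zero, so Proposition 2 leaves no components. ∎

*Proof of Theorem 3.* (a) Work under $P$ with zero drift. Condition on the history, the data and the true skeleton. By the last assertion of Lemma 1, the conditional law of the assignment is proportional to $\prod_ew(e)$.

The conditional probability that $\check\theta$ is correct is at most the largest atom of this law. That atom is at most the conditional probability that the true assignment maximizes $\prod_ew(e)$. If it does, then $S_k=0$. By Proposition 3(c),
$$\limsup_kP(\check\theta=\theta^*)\le\lim_kP(S_k=0)=Ee^{-\pi\Lambda}.$$

(b) Work under $P_0$ given the history, and fix $\alpha\in(0,1)$. Let $B_k$ be the event that $\operatorname{Err}(\check\theta)\le\ell$ and that $\check\theta$ labels as a false alarm at least one of the points counted by $I_k(\alpha)$.

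Fix the data, and hence $\check\theta$. Consider an assignment $\theta$, in the role of the truth, together with a point $z$ and a target $i$ that witness $B_k$. Let $\theta'$ be obtained by inserting $z$ into target $i$. By Lemma 1, the joint density at $\theta$ is at most $k^{-\alpha}$ times the joint density at $\theta'$.

Relative to $\theta'$, the estimator makes at most $\ell+1$ errors, and $z$ is one of them. The pair $(\theta',z)$ determines $(\theta,z,i)$. So each $\theta'$ arises at most $\ell+1$ times. Summing over assignments and integrating over the data gives
$$P_0(B_k)\le(\ell+1)k^{-\alpha}\longrightarrow0.$$
Outside $B_k$ we have $\operatorname{Err}(\check\theta)\ge\min\{\ell,I_k(\alpha)\}$. Apply Proposition 3(b) and Lemma 2, and let $\alpha\downarrow0$.

(c) Under $P_0$ and given the history, the position of a living target has a positive density. So $\Lambda>0$ with positive probability under $P_0$, and hence under $P$. For $p<1$ the claim follows from (b). For $p=1$, Lemma 2 shows that an estimator that is consistent for one choice of drifts is also consistent for zero drifts, which contradicts (a). ∎
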